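# Sharp Testable Implications of Average Monotonicity in the Judge Leniency Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize the testable content of random assignment, exclusion and average monotonicity in judge leniency designs. The existing test checks that the complier outcome distributions implied by 2SLS are nonnegative. In general it misses violations, and deciding exact compatibility is NP-complete. When the residuals from a regression of judges' outcome distributions on their leniency satisfy an explicit bound, however, nonnegativity is sharp for average monotonicity conditional on potential outcomes. With many judges, it is then sharp for average monotonicity itself up to an explicit margin. For finite outcomes and equal caseloads, we give a test that is valid with two cases per judge. Over a class of courts with similar judges or small residuals, it attains the minimax detection rate for the conditional assumption, and also for the original one if caseloads are not too large.

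## 1. Introduction

We determine what data can reveal about the weakened assumptions now used to justify judge leniency designs. Coulibaly, Hsu, Mourifié and Wan (2024, CHMW hereafter) obtain the sharp testable implications of the design under the pairwise monotonicity of Imbens and Angrist (1994). That assumption makes all judges rank defendants alike, and it often fails in judicial panels (Sigstad, 2026). Researchers therefore appeal to the *average monotonicity* of Frandsen, Lefgren and Leslie (2023, FLL hereafter), which says that no defendant has negative weight in the two-stage least squares (2SLS) estimand. A rejection by the CHMW test leaves open whether this assumption survives.

Goldsmith-Pinkham, Hull and Kolesár (2026, GHK hereafter) propose a test of average monotonicity in the spirit of Kitagawa (2015). They estimate the outcome distributions of compliers by instrumental variables and check that they are proper distributions. To our knowledge, it has not been known whether this check is sufficient. It keeps one linear combination of the judges' distributions, whereas the model has at least $2^{J-1}$ response types with $J$ judges.

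We first give sharp implications for every court, both for average monotonicity and for its version conditional on potential outcomes, which is all that the usual interpretation of 2SLS needs. With finite outcomes, the conditional version is a linear program of polynomial size, while the original is NP-complete. A court with four judges can satisfy the GHK inequalities and every implication of exclusion, and still refute both versions.

Our main result shows that these difficulties largely disappear under an observable condition. Regress the judges' outcome distributions on their treatment rates. With finite outcomes, it suffices that every residual be at most half the smallest fitted probability. The GHK inequalities are then sharp for the conditional version, and the constant one half is optimal. With many judges of similar caseloads and a first stage of fixed strength, they are sufficient for the original assumption once they hold with a margin of order $1/J$. For equal caseloads, randomly drawn treatment rates and residuals half as large, an exponentially small margin suffices with high probability.

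This reduction matters for inference, because the GHK inequalities involve only covariances across judges, which two cases per judge suffice to estimate. Let there be $m$ cases per judge, $n=Jm$ in all, and let $\sigma$ be the standard deviation of leniency. For finite outcomes and the courts specified in Section 3, the smallest detectable distance from the model is of order
$$n^{-1/2}+\sqrt J/(n\sigma).$$
This holds for the conditional version whenever $m\ge2$, and for the original when also $m\le\max\{\sqrt J,J\sigma^2\}$. The distance is measured to the structural model, so the test detects every refutable violation of that size in those courts.

Kédagni and Mourifié (2020) and Song, Guo, Chan and Richardson (2024) characterize the model without monotonicity. Kolesár, Montiel Olea and Roth (2025) keep that model tractable by working one judge at a time, a device we also use. Kaido and Ponomarev (2026) treat general restrictions on response types, and Theorem 1(i) is a standard convexity statement of that kind. Hounyo (2026) tests pairwise monotonicity when judges are hard to rank. Our main additions are Theorems 2 and 3.

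Section 2 presents the testable implications and Section 3 the tests. Section 4 relaxes exclusion, and Section 5 concludes. Proofs are in the appendices.

## 2. Model and Sharp Testable Implications

Judge $Z\in\{1,\dots,J\}$ is assigned with probabilities $\lambda_z>0$. Potential treatments are $D_z\in\{0,1\}$, and potential outcomes $Y_d(z)$ lie in a compact set $\mathcal Y\subset\mathbb R$. We observe $Z$, $D=D_Z$ and $Y=Y_D(Z)$. A *court* $P$ is the family of measures
$$P_z^d(A)=\mathbb P(Y\in A,D=d\mid Z=z).$$
Write $P_z=(P_z^0,P_z^1)$ and $p_z=P_z^1(\mathcal Y)$, and let a bar denote a $\lambda$-average over judges. Define
$$a_z=\lambda_z(p_z-\bar p),\qquad \sigma^2=\sum_z a_zp_z,\qquad \Delta=p_{\max}-p_{\min},\qquad \omega=\sum_z a_zD_z .$$

**Assumption 2.1 (Random assignment).** $Z$ is independent of $(Y_0(z),Y_1(z),D_z)_{z\le J}$.

**Assumption 2.2 (Exclusion).** $Y_d(z)=Y_d$ for all $d,z$.

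**Assumption 2.3 (Average monotonicity).** $\omega\ge0$ almost surely.

**Assumption 2.4 (Conditional average monotonicity).** $\mathbb E[\omega\mid Y_0,Y_1]\ge0$ almost surely.

Under the first two assumptions, and if $\sigma>0$, the 2SLS estimand is $\beta=\mathbb E[\omega(Y_1-Y_0)]/\mathbb E[\omega]$. Either of the last two makes it a convex average of treatment effects. Assumption 2.4 allows judges to make random errors, as in the stochastic monotonicity of Small et al. (2017).

Let $\mathcal M_A$ be the set of courts generated under Assumptions 2.1–2.3. Let $\mathcal M_C\supseteq\mathcal M_A$ be the set obtained with Assumption 2.4 in place of 2.3. Put
$$\mathcal D=\{d\in\{0,1\}^J:a\cdot d\ge0\},\qquad L_P(g,h)=\sum_z\Big(\int g_z\,dP_z^1+\int h_z\,dP_z^0\Big).$$

**Theorem 1 (Sharp characterization).**

(i) $P\in\mathcal M_A$ if and only if, for all continuous $g,h:\mathcal Y\to\mathbb R^J$,
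$$L_P(g,h)\le\max_{y_0,y_1}\ \max_{d\in\mathcal D}\ \sum_z\{d_zg_z(y_1)+(1-d_z)h_z(y_0)\}.$$

(ii) $P\in\mathcal M_C$ if and only if, for all such $g,h$,
$$L_P(g,h)\le\max_{y_0,y_1}\ \min_{\tau\ge0}\ \sum_z\max\{g_z(y_1)+\tau a_z,\ h_z(y_0)\}.$$
For finite $\mathcal Y$, this is equivalent to the existence of arrays $\mu,t_1,\dots,t_J$, indexed by $(y_0,y_1)$, with
$$0\le t_z\le\mu,\qquad \sum_{y_0}t_z=P_z^1,\qquad \sum_{y_1}(\mu-t_z)=P_z^0,\qquad \sum_z a_zt_z\ge0. \tag{2.1}$$

(iii) Deciding whether a court with rational probabilities belongs to $\mathcal M_A$ is NP-complete, even with a binary outcome and $\lambda_z=1/J$.

### 2.1 Connection to existing tests

Define the signed measures $w^1=\sum_za_zP_z^1$ and $w^0=-\sum_za_zP_z^0$, each of total mass $\sigma^2$. Under Assumptions 2.1 and 2.2, $w^d(A)=\mathbb E[\omega1\{Y_d\in A\}]$. Every court in $\mathcal M_C$ therefore satisfies
$$w^0\ge0,\qquad w^1\ge0. \tag{2.2}$$
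For $\sigma>0$, $c^d=w^d/\sigma^2$ is the complier distribution of $Y_d$ recovered by 2SLS, so (2.2) is the restriction behind the GHK test. Like the CHMW inequalities, it examines treated and untreated outcomes separately. Under average monotonicity this loses information.

**Example 1.** Four judges have equal caseloads and the following probabilities, in quarters.

| Judge | $D=1,Y=0$ | $D=1,Y=1$ | $D=0,Y=0$ | $D=0,Y=1$ |
|---|---|---|---|---|
| 1 | 0 | 0 | 2 | 2 |
| 2 | 0 | 1 | 2 | 1 |
| 3 | 2 | 0 | 1 | 1 |
| 4 | 1 | 1 | 0 | 2 |

Here $a\propto(-5,-1,3,3)$ and $c^0=c^1=(9/11,2/11)$, so (2.2) holds strictly. The court is also compatible with Assumptions 2.1 and 2.2. Take $(Y_0,Y_1)$ uniform, and let the judges treat, respectively, nobody, those with $Y_0=Y_1=1$, those with $Y_1=0$, and those with $Y_0=0$.

Now consider any model for this court that satisfies those two assumptions. Judge 1 reveals that $\mathbb P(Y_0=1)=1/2$. Hence judge 4 treats nobody with $Y_0=1$, and judge 2 treats only defendants with $Y_0=Y_1=1$. Judge 3 treats nobody with $Y_1=1$. Thus $\mathbb E[\omega1\{Y_0=Y_1=1\}]=a_2/4<0$, and $P\notin\mathcal M_C$. $\square$

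### 2.2 When the GHK inequalities are sharp

Let $\sigma>0$. The weighted regression of $P_z^d$ on $p_z$ has fitted values and residuals
$$F_z^1=\bar P^1+(p_z-\bar p)c^1,\qquad F_z^0=\bar P^0-(p_z-\bar p)c^0,\qquad R_z^d=P_z^d-F_z^d .$$
The residuals satisfy
$$R_z^d(\mathcal Y)=0,\qquad \sum_za_zR_z^d=0. \tag{2.3}$$

**Assumption 2.5 (Small residuals).** There are nonnegative measures $S^0,S^1$ of equal total mass such that $2|R_z^d|\le S^d\le F_z^d$ for all $z,d$.

This condition involves only observables, and it allows a wide range of leniency. For instance, if the outcome is binary and all fitted probabilities exceed 0.1, residuals of five percentage points are allowed.

**Theorem 2 (Sharpness of the GHK inequalities).** Suppose $\sigma>0$ and Assumption 2.5 holds.

(i) $P\in\mathcal M_C$ if and only if (2.2) holds. This is false if the constant 2 in Assumption 2.5 is replaced by any smaller number.

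(ii) Let $\varepsilon=\max_z|a_z|$. If $\sigma^2\ge2\varepsilon\Delta$ and $w^d\ge4\varepsilon S^d$ for $d=0,1$, then $P\in\mathcal M_A$.

(iii) Let $\lambda_z=1/J$, and draw $p_1,\dots,p_J$ independently from a distribution whose density is bounded away from zero on some interval. There are $C,\kappa>0$, depending only on that distribution, such that the following holds with probability at least $1-Ce^{-\kappa J}$. Every court with these treatment rates that satisfies Assumption 2.5 with $4|R_z^d|\le S^d$, and has $w^d\ge4e^{-\kappa J}S^d$ for $d=0,1$, belongs to $\mathcal M_A$.

The proof explains the fitted values by ordinary compliers. It assigns the residuals to defendants on whom judges disagree in a way uncorrelated with leniency. These defendants have weight zero on average. Parts (ii) and (iii) make each individual weight nonnegative, which requires splitting the judges into two sets of almost equal total weight.

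Some margin is unavoidable. If no nonempty proper subset of the $a_z$ sums to zero, then $\omega=0$ only for the always and never treated. In $\mathcal M_A$, $w^1(A)=0$ then forces $P_z^1(A)$ to be constant in $z$, however small the residuals are.

## 3. Testing Procedures

Let $\mathcal Y$ have $K\ge2$ points. A general outcome can be grouped into $K$ classes without affecting validity. Each of $J\ge2$ judges hears $m\ge2$ cases drawn from $P_z$, all independently. Set $\lambda_z=1/J$ and $n=Jm$.

Encode a case by the vector $\xi\in\mathbb R^{2K}$ whose first half is $(1\{D=1,Y=y\})_y$ and whose second half is $(-1\{D=0,Y=y\})_y$. Let $x_z$ be its mean for judge $z$, centered across judges. Let $e$ be the indicator of the first $K$ coordinates, and let $\Sigma=J^{-1}\sum_zx_zx_z^\top$. Then
$$e\cdot x_z=p_z-\bar p,\qquad w:=(w^1,w^0)=\Sigma e .$$
Condition (2.2) says that $w$ lies in the cone $\mathcal C$ of nonnegative vectors whose two halves have equal sums. Write $\|u\|_M=(u^\top Mu)^{1/2}$ and
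$$r(\sigma)=\frac1{\sqrt n}+\frac{\sqrt J}{n\sigma}.$$

**Algorithm 3.1.** Fix a level $\alpha\in(0,1/3)$. Set $t^2=(6K+9)/\alpha$ and $\delta^2=3t^2\sqrt J/n$.

1. Split each judge's cases into two groups of size at least $\lfloor m/2\rfloor$. Average $\xi$ within each group and center across judges, obtaining $\hat x_z'$ and $\hat x_z''$.
2. Let $\hat\Sigma$ be the symmetric part of $J^{-1}\sum_z\hat x_z'\hat x_z''^\top$, and let $\hat w=\hat\Sigma e$.
3. Let $\tilde\Sigma=\hat\Sigma+2\delta^2I$. If it is not positive definite, do not reject. Otherwise set $\hat\tau^2=e^\top\tilde\Sigma e$ and $\hat M=\tilde\Sigma+\hat\tau^2I$.
4. Compute $T=\min_{v\in\mathcal C}\|\hat w-v\|_{\hat M^{-1}}$, and reject if $T>4t\sqrt K\,r(\hat\tau)$.

The only optimization is a quadratic program in $2K$ variables. We measure a violation by its total variation distance from the model:
$$\operatorname{dist}(P,\mathcal M)=\inf_{P'\in\mathcal M}\Big\{J^{-1}\sum_z\operatorname{TV}(P_z,P_z')^2\Big\}^{1/2}.$$
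For $\eta>0$, let $\mathcal P_\eta$ consist of the courts that satisfy at least one of these conditions:

- **(a) Similar judges.** $\max_z\operatorname{TV}(P_z,\bar P)\le\gamma/4$, where $\gamma$ is the smallest cell probability of $\bar P$.
- **(b) Strong first stage and small residuals.** $\sigma\ge\eta$, and Assumption 2.5 holds with $S^d+\eta\le F_z^d$ in every cell.

**Theorem 3 (Validity and rate optimality).**

(i) The test rejects with probability at most $\alpha$ at every court in $\mathcal M_C$.

(ii) There is $C=C(K,\alpha,\eta)$ such that the test rejects with probability at least $1-\alpha$ at every $P\in\mathcal P_\eta$ with $\sigma>0$ and
$$\operatorname{dist}(P,\mathcal M_C)>Cr(\sigma)\qquad\text{or}\qquad\operatorname{dist}(P,\mathcal M_A)>C\Big\{r(\sigma)+\frac1{J\sigma}\Big\}.$$

(iii) There is $\kappa=\kappa(K,\alpha)>0$ with the following property. Let $J$ be even and $J^{1/4}n^{-1/2}\le\sigma\le1/(16K)$. Any test of level $\alpha$ on $\mathcal M_A$ has power at most $2\alpha$ at some $P\in\mathcal P_\eta$ with this value of $\sigma$ and
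$$\operatorname{dist}(P,\mathcal M_A)\ge\operatorname{dist}(P,\mathcal M_C)\ge\kappa r(\sigma).$$

Thus $r(\sigma)$ is the minimax rate for $\mathcal M_C$ in the range of part (iii). It is also the rate for $\mathcal M_A$ when $m\le\max\{\sqrt J,J\sigma^2\}$, because then $1/(J\sigma)\le r(\sigma)$. For fixed $\sigma$ and $m=2$ the rate is $n^{-1/2}$, although no judge's leniency can be estimated consistently. The lower limit on $\sigma$ corresponds to the weak-identification boundary of Mikusheva and Sun (2022).

**Remark 1 (Large caseloads).** Outside $\mathcal P_\eta$ the test can miss violations, as in Example 1. With large caseloads one can use Theorem 1 directly. Let $\epsilon_m^2=\{2K\log2+\log(J/\alpha)\}/(2m)$, and let $\hat a$ be the sample analog of $a$. Reject if no court within total variation $\epsilon_m$ of every judge's empirical distribution has a representation, as defined in Appendix A, over $\{\pi\in[0,1]^J:\hat a\cdot\pi\ge-\epsilon_m\}$. This is a linear program like (2.1).

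By Hoeffding's inequality, with probability at least $1-\alpha$ all empirical distributions are within $\epsilon_m$ of the truth, and then $\|\hat a-a\|_1\le\epsilon_m$. So the level is $\alpha$. For fixed $J$ and $m\to\infty$, the test is consistent against every $P\notin\mathcal M_C$, because a weak limit of such representations would represent $P$ with $a\cdot\pi\ge0$. Using $\{0,1\}^J$ in place of $[0,1]^J$ does the same for $\mathcal M_A$, with a program of exponential size.

## 4. Salvaging the Model under Average Exclusion

After a rejection, one may also weaken exclusion. Let $\bar Y_d=\sum_z\lambda_zY_d(z)$. Under Assumptions 2.1 and 2.3, Proposition 1 of CHMW shows that FLL's *average exclusion* is equivalent to
$$\operatorname{Cov}(Y,p_Z)=\mathbb E[\omega(\bar Y_1-\bar Y_0)]. \tag{4.1}$$
If $\mathcal Y\subseteq[L,U]$, CHMW note that the 2SLS estimand must then satisfy $|\beta|\le U-L$. When the extreme outcomes are common enough, nothing else can be tested.

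**Proposition 1.** Suppose $\sigma>0$, $\mathcal Y\subseteq[L,U]$, and $\min\{P_z^d(\{L\}),P_z^d(\{U\})\}\ge\Delta$ for all $z,d$. Then $P$ is compatible with Assumptions 2.1, 2.3 and average exclusion if and only if $|\beta|\le U-L$.

## 5. Conclusion

In general, average monotonicity imposes restrictions that link treated and untreated outcomes and are NP-hard to check. Under small residuals they reduce to the GHK inequalities, exactly for the conditional version and up to a margin for the original with many judges. This permits a rate-optimal test without estimating any judge's leniency.

Our critical value is conservative, and we have not treated covariates or inference with unequal caseloads. We have not determined the minimax rate for $\mathcal M_A$ when $m$ is much larger than $\max\{\sqrt J,J\sigma^2\}$.

## Appendix A. Proofs of the Main Results

A *representation* of $P$ over $\Pi\subseteq[0,1]^J$ is a law of $(Y_0,Y_1,\pi)$ on $\mathcal Y^2\times\Pi$ such that
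$$P_z^1(A)=\mathbb E[\pi_z1\{Y_1\in A\}],\qquad P_z^0(A)=\mathbb E[(1-\pi_z)1\{Y_0\in A\}].$$
A court is in $\mathcal M_A$ exactly when it has a representation over $\mathcal D$, or equivalently over $\operatorname{conv}\mathcal D$.

It is in $\mathcal M_C$ exactly when it has one over $\mathcal H=\{\pi\in[0,1]^J:a\cdot\pi\ge0\}$. In one direction, take $\pi_z=\mathbb E[D_z\mid Y_0,Y_1]$. In the other, draw $D_z$ as Bernoulli$(\pi_z)$ and draw $Z$ independently.

### A.1 Proof of Theorem 1

**Parts (i) and (ii).** Hold $a$ fixed at its value under $P$. For compact $\Pi$, the families representable over $\Pi$ form a weakly compact convex set, being a continuous linear image of the probability measures on $\mathcal Y^2\times\Pi$. By the separation theorem, $P$ belongs to this set if and only if, for all continuous $g,h$,
$$L_P(g,h)\le\max_{y_0,y_1,\ \pi\in\Pi}\ \sum_z\{\pi_zg_z(y_1)+(1-\pi_z)h_z(y_0)\}.$$
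Taking $\Pi=\mathcal D$ gives (i). Taking $\Pi=\mathcal H$ and dualizing the constraint $a\cdot\pi\ge0$ gives the inequality in (ii). System (2.1) expresses a representation over $\mathcal H$ through the law $\mu$ of $(Y_0,Y_1)$ and $t_z=\mu\,\mathbb E[\pi_z\mid Y_0,Y_1]$.

**Part (iii).** By Carathéodory's theorem, a representation needs at most $4J+1$ support points. Given these points, feasibility is a linear program, so the problem is in NP.

We reduce from PARTITION (Karp, 1972), which asks whether positive integers $u_1,\dots,u_N$ with sum $U$ have a subset of sum $U/2$. Take $J=N+2$, with $p_i=\frac12+\frac{u_i}{4U}$ for $i\le N$ and $p_{N+1}=p_{N+2}=\frac38$. Then $a\propto(u_1,\dots,u_N,-U/2,-U/2)$. Let all untreated outcomes be 0, and set
$$f=(P_z^1(\{1\}))_z=(\tfrac1{16},\dots,\tfrac1{16},\tfrac18,0),\qquad\text{so that }a\cdot f=0.$$

If $P\in\mathcal M_A$, then $\mathbb E[\omega1\{Y_1=1\}]=0$, so $\omega=0$ on $\{Y_1=1\}$. Some of these defendants are treated by judge $N+1$, and none by judge $N+2$. For such a defendant, the set $\{i\le N:D_i=1\}$ has sum $U/2$.

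Conversely, let $I$ have sum $U/2$. Give mass $1/16$ and $Y_1=1$ to each of the types treated exactly by $I\cup\{N+1\}$ and by $(\{1,\dots,N\}\setminus I)\cup\{N+1\}$. Both have $\omega=0$. Give the remaining defendants $Y_1=0$ and $D_z=1\{V\le p_z-f_z\}$, with $V$ uniform on $[0,7/8]$. Any of them treated by judge $N+1$ or $N+2$ is treated by all of the first $N$ judges, so $\omega\ge0$. With $Y_0=0$, this model generates $P$. $\square$

### A.2 Proof of Theorem 2

**Part (i).** Necessity was shown in Section 2.1. Assume (2.2), so that $c^0,c^1$ are probability measures. Let $B^1$ be $F_z^1$ at a judge with rate $p_{\min}$, and $B^0$ be $F_z^0$ at a judge with rate $p_{\max}$. Then
$$F_z^1=B^1+(p_z-p_{\min})c^1,\qquad F_z^0=B^0+(p_{\max}-p_z)c^0 .$$
Let $s$ be the common mass of $S^0$ and $S^1$. Form the following four groups, omitting any of mass zero. Unspecified outcomes are arbitrary.

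1. Mass $p_{\min}-s$, always treated, with $Y_1$ distributed proportionally to $B^1-S^1$.
2. Mass $1-p_{\max}-s$, never treated, with $Y_0$ distributed proportionally to $B^0-S^0$.
3. Mass $\Delta$, with $Y_d\sim c^d$ and $\pi=\rho$, where $\rho_z=(p_z-p_{\min})/\Delta$.
4. Mass $2s$, with $(Y_0,Y_1)\sim\nu:=S^0\otimes S^1/s^2$ and
$$\pi_z=\frac12+\frac12\frac{dR_z^1}{dS^1}(Y_1)-\frac12\frac{dR_z^0}{dS^0}(Y_0).$$

The masses sum to one. In group 4, both densities are at most $1/2$ in absolute value, so $\pi\in[0,1]^J$. Since the residuals have total mass zero, this group contributes $S^d+R_z^d$ to arm $d$ of judge $z$. The four groups together contribute $F_z^d+R_z^d=P_z^d$.

The vector $\rho$ is a mixture of threshold types $(1\{p_z\ge v\})_z$, all of which lie in $\mathcal D$. In group 4, $a\cdot\pi=0$ almost surely by (2.3). Hence $P\in\mathcal M_C$. The additive form of $\pi$ parallels the fact that any two measurements become compatible after mixing in one half noise (Busch et al., 2013).

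To see that the constant is optimal, take a binary outcome and eight equally weighted judges, one for each choice of three signs. The first sign sets $p_z=\frac12\pm b$, with $c^0,c^1$ uniform. The other two set $R_z^1=\pm\frac\ell4(1,-1)$ and $R_z^0=\pm\frac\ell4(1,-1)$. Condition (2.2) holds. Under Assumptions 2.1 and 2.2,
$$\mathbb P(Y_1=i,Y_0=j)\le\min_z\{P_z^1(\{i\})+P_z^0(\{j\})\}=(1-\ell)/2 .$$
Summing over $(i,j)$ gives $\ell\le1/2$. Yet with any constant below 2, Assumption 2.5 holds for some $\ell>1/2$ and small $b>0$, with $S^d=\frac14-\frac b2$ in each cell.

**Part (ii).** If $s=0$, the construction already lies in $\operatorname{conv}\mathcal D$. Otherwise put $\theta=4s\varepsilon/\sigma^2$. The margin gives $c^d\ge\theta S^d/s$, so the outcomes in group 3 can be coupled to have $\theta\nu$ as a component.

Merge that component with group 4. The merged group has outcome law $\nu$, mass $2s+\theta\Delta\le4s$, and response
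$$\tilde\pi=\frac{2s\pi+\theta\Delta\rho}{2s+\theta\Delta},\qquad a\cdot\tilde\pi=\frac{\theta\sigma^2}{2s+\theta\Delta}\ge\varepsilon .$$
By Lemma B.1, $\tilde\pi\in\operatorname{conv}\mathcal D$. Hence $P\in\mathcal M_A$.

**Part (iii).** Repeat part (ii) with $\varepsilon=e^{-\kappa J}$, on the event of Lemma B.2. Now $\pi\in[\frac14,\frac34]^J$ in group 4, and it has weight at least one half in $\tilde\pi$. Thus $\tilde\pi\in[\frac18,\frac78]^J$, and Lemma B.2 gives $\tilde\pi\in\operatorname{conv}\mathcal D$. $\square$

### A.3 Proof of Theorem 3

**Estimation error.** Let $X$ have rows $x_z/\sqrt J$. Let $N'$ and $N''$ have as rows the sampling errors of the two uncentered group averages, divided by $\sqrt J$. These rows are independent and have mean zero and expected squared length at most $3/n$. With $N=(N'+N'')/2$ and $H$ the centering projection,
$$\hat\Sigma-\Sigma=X^\top N+N^\top X+\operatorname{sym}(N'^\top HN'').$$
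Let $Q$ be the projection onto the column space of $X$, which has rank at most $2K$. Independence gives
$$\mathbb E\|QN\|_F^2\le6K/n,\qquad \mathbb E\|N'^\top HN''\|_F^2\le9J/n^2.$$
By Markov's inequality, there is an event of probability at least $1-\alpha$ on which, for all $u,v$,
$$|u^\top(\hat\Sigma-\Sigma)v|\le\frac t{\sqrt n}\big(|Xu||v|+|u||Xv|\big)+\frac{t\sqrt J}n|u||v|. \tag{A.1}$$
We work on this event. Taking $u=v$ bounds the left side by $\frac12u^\top\Sigma u+\delta^2|u|^2$. Hence $\tilde\Sigma$ lies between $\frac12$ and $\frac32$ times $\Sigma+2\delta^2I$. With $\tau^2=\sigma^2+2K\delta^2$ and $M=\Sigma+\tau^2I$, it follows that
$$\tfrac12\tau^2\le\hat\tau^2\le\tfrac32\tau^2,\qquad \tfrac12M\preceq\hat M\preceq3M. \tag{A.2}$$
If $\|u\|_M\le1$, then $|Xu|\le1$ and $|u|\le1/\tau$. Also $|Xe|=\sigma\le\tau$ and $|e|=\sqrt K$. Taking $v=e$ in (A.1) therefore gives
$$\|\hat w-w\|_{M^{-1}}\le2t\sqrt K\,r(\tau). \tag{A.3}$$

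**Part (i).** If $w\in\mathcal C$, then (A.2) and (A.3) give $T\le2\sqrt3\,t\sqrt K\,r(\hat\tau)$, so the test does not reject.

**Part (ii).** Under condition (a), $\operatorname{dist}(P,\mathcal M_A)\le\sigma$ by Lemma B.3. Under (b), it is at most $1\le\sigma/\eta$. In either case, the assumed separation with $C$ large makes $\sigma^2$ a large multiple of $\sqrt J/n$, so $\tau\le2\sigma$.

If the test does not reject, (A.2) and (A.3) give
$$q:=\min_{v\in\mathcal C}\|w-v\|_{M^{-1}}\le\sqrt3\,T+2t\sqrt K\,r(\tau)\le12t\sqrt K\,r(\sigma).$$
For $C$ large, Lemma B.3 then contradicts the assumed separation.

**Part (iii).** We use the standard random-sign method. Constants $C$ here depend only on $K$. Let $\epsilon=3\kappa r(\sigma)$. Since $r(\sigma)\le2\sigma$, we have $\epsilon\le\sigma$ for small $\kappa$.

Let $P_*$ be uniform on the $2K$ cells, and fix outcomes $y\ne y'$. Let the signed measure $\theta_0$ move mass $\sigma$ from $(D,Y)=(0,y)$ to $(1,y)$. Let $\theta_1$ do the same and also move mass $\epsilon$ from $(1,y')$ to $(1,y)$. Pair the judges, give the members of each pair opposite signs $s_z$, and consider the courts $P_z=P_*+s_z\theta_j$ for $j=0,1$. All satisfy condition (a) and have the given $\sigma$.

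For $j=0$, the residuals vanish and (2.2) holds. The court is then in $\mathcal M_A$ by the construction in A.2 with $s=0$.

For $j=1$, $w^1(\{y'\})=-\sigma\epsilon$. In any court within distance $\epsilon/3$, the same covariance is at most
$$-\sigma\epsilon+\sigma\epsilon/3+\epsilon^2/3+\epsilon^2/9<0$$
by Cauchy–Schwarz. So the distance from $\mathcal M_C$ is at least $\kappa r(\sigma)$.

If $m\sigma^2\ge1$, then $r(\sigma)\le2/\sqrt n$. For fixed signs, the Kullback–Leibler divergence between the two samples is at most $Cn\epsilon^2\le C\kappa^2$.

If $m\sigma^2<1$, then $r(\sigma)\le2\sqrt J/(n\sigma)$. Draw the signs uniformly and independently across pairs, and put $g_j=d\theta_j/dP_*$. Relative to $P_*^{\otimes2m}$, the cases $W_1,\dots,W_{2m}$ of one pair have density
$$f_j=\frac12\sum_{s=\pm1}\prod_i\{1+s\zeta_ig_j(W_i)\}=\sum_{|I|\text{ even}}\ \prod_{i\in I}\zeta_ig_j(W_i),$$
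where $\zeta_i=\pm1$ records the judge. The terms are orthogonal, so
$$\|f_1-f_0\|_2^2\le\sum_{k\ge2}\binom{2m}k k^2(C\sigma)^{2k-2}(C\epsilon)^2\le Cm^2\sigma^2\epsilon^2 .$$
By the arithmetic–geometric mean inequality, $f_0\ge(1-4K^2\sigma^2)^m\ge1/C$. Bounding each pair's divergence by its $\chi^2$ divergence gives a total of at most $CJm^2\sigma^2\epsilon^2\le C\kappa^2$.

In both cases, Pinsker's inequality bounds the average power by $\alpha+C\kappa$. This is at most $2\alpha$ for small $\kappa$. $\square$

### A.4 Proof of Proposition 1

Necessity follows from (4.1). If $|\beta|\le U-L$, choose laws $\nu^0,\nu^1$ on $\{L,U\}$ such that the mean of $\nu^1$ exceeds that of $\nu^0$ by $\beta$. Let $D_z=1\{V\le p_z\}$ with $V$ uniform on $[0,1]$, so that $\omega\ge0$.

- For $p_{\min}<V\le p_{\max}$, draw $Y_d(z)=Y_d$ from $\nu^d$, independently of $V$.
- For $V\le p_{\min}$, draw $Y_1(z)$ proportionally to $P_z^1-(p_z-p_{\min})\nu^1$.
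- For $V>p_{\max}$, draw $Y_0(z)$ proportionally to $P_z^0-(p_{\max}-p_z)\nu^0$.

These measures are nonnegative by hypothesis, and the model generates $P$. The last two groups have $\omega=0$. Hence $\mathbb E[\omega(\bar Y_1-\bar Y_0)]=\sigma^2\beta=\operatorname{Cov}(Y,p_Z)$, which is (4.1). $\square$

## Appendix B. Lemmas

The first lemma is standard rounding, in the manner of Beck and Fiala (1981).

**Lemma B.1.** For $u\in\mathbb R^J$ and $\pi\in[0,1]^J$, there is a random $d\in\{0,1\}^J$ with $\mathbb Ed=\pi$ and $|u\cdot d-u\cdot\pi|\le\|u\|_\infty$.

*Proof.* Write $\pi$ as a mixture of vertices of $\{\pi'\in[0,1]^J:u\cdot\pi'=u\cdot\pi\}$. Each vertex has at most one fractional coordinate. Replace that coordinate by a Bernoulli variable with the same mean. $\square$

The next lemma uses a theorem of Lueker (1998). There is a constant $C_0$ such that, for $\zeta\in(0,1)$ and $k\ge C_0\log(2/\zeta)$ independent uniform variables on $[-1,1]$, with probability at least $1-\zeta$ every point of $[-\frac12,\frac12]$ is within $\zeta$ of a subset sum.

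**Lemma B.2.** In the setting of Theorem 2(iii), with probability at least $1-Ce^{-\kappa J}$, we have $\sigma^2\ge2e^{-\kappa J}$ and
$$\{\pi\in[\tfrac18,\tfrac78]^J:a\cdot\pi\ge e^{-\kappa J}\}\subseteq\operatorname{conv}\mathcal D .$$

*Proof.* Enlarging $C$, we may take $J$ large. Put $u=Ja$, so that $u_z=p_z-\bar p$, and put $\zeta=e^{-\kappa J}$.

*Step 1: a likely event.* The differences $p_{2j}-p_{2j-1}$ are independent, and their absolute values sum to at most $\|u\|_1$. By Hoeffding's inequality, $\|u\|_1\ge\gamma_0J$ for a constant $\gamma_0>0$, except with exponentially small probability. Then $\sigma\ge\gamma_0$, which gives the first claim.

Choose an integer $L$ with $\gamma_0L>1$ and $1/L+1/(\gamma_0L-1)\le1/16$. Form $L$ disjoint blocks, each of $\lfloor J/(2L)\rfloor$ pairs $(2j-1,2j)$.

The law of a difference is a mixture with a uniform component on some interval $[-\ell,\ell]$. Divide each block into $\lceil4/\ell\rceil$ nearly equal parts. Except with exponentially small probability, each part has at least a constant multiple of $J$ draws from that component. Apply Lueker's theorem to each part and add the resulting subset sums. For small $\kappa$, with probability at least $1-Ce^{-\kappa J}$, every point of $[-2,2]$ is within $\zeta$ of a subset sum of the differences, in every block.

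*Step 2: accurate rounding with a small bias.* Let $\pi^*\in[\frac1{16},\frac{15}{16}]^J$. Choose a block uniformly at random and reset each of its pairs to $(1,0)$. This changes $u\cdot\pi^*$ by at most $J/L$. Undo the change by adding $h\operatorname{sign}(u_z)$ to every coordinate outside the block, where $|h|\le1/(\gamma_0L-1)$. The vector stays in the cube.

Round it by Lemma B.1. This leaves the block unchanged and creates an error of at most one. Switching a pair to $(0,1)$ adds its difference to $u\cdot d$, so Step 1 lets us correct the error. We obtain a random $d\in\{0,1\}^J$ with
$$\|\mathbb Ed-\pi^*\|_\infty\le1/16,$$
and with $u\cdot(d-\pi^*)$ always in $[0,2\zeta]$ or always in $[-2\zeta,0]$, whichever we choose.

*Step 3: removing the bias.* Let $\pi\in[\frac18,\frac78]^J$ have $a\cdot\pi\ge\zeta$, so that $u\cdot\pi\ge2\zeta$. If $\pi\notin\operatorname{conv}\mathcal D$, there is $b$ with $b\cdot d<b\cdot\pi$ for all $d\in\mathcal D$.

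Let $\tau\in\mathbb R$ minimize $\|b+\tau u\|_1$, and put $b'=b+\tau u$. By duality, there is $v\in[-1,1]^J$ with $u\cdot v=0$ and $b'\cdot v=\|b'\|_1$. Apply Step 2 to $\pi^*=\pi+v/16$, choosing the side on which $\tau\,u\cdot(d-\pi)\le0$. Then $d\in\mathcal D$ always, and
$$\mathbb E[b\cdot(d-\pi)]\ge b'\cdot v/16+b'\cdot(\mathbb Ed-\pi^*)\ge0 .$$
This is a contradiction. $\square$

**Lemma B.3 (Distance to the model).** Under condition (a), $\operatorname{dist}(P,\mathcal M_A)\le\sigma$. Moreover, let $P\in\mathcal P_\eta$ and $0<\sigma\le\tau\le2\sigma$, and put $M=\Sigma+\tau^2I$ and $q=\min_{v\in\mathcal C}\|w-v\|_{M^{-1}}$. Then, with $C=C(K,\eta)$,
$$\operatorname{dist}(P,\mathcal M_C)\le Cq,\qquad\operatorname{dist}(P,\mathcal M_A)\le C\{q+1/(J\sigma)\}.$$

*Proof.* We keep $\bar P$ fixed and alter the $x_z$, so that total variation is half the $\ell_1$ distance. Call $c\in\mathcal C$ a *slope* if $e\cdot c=1$. Let $v$ attain $q$, and write $v=(e\cdot v)c$ with $c$ a slope. Put $G=I-ce^\top$, so that $Gv=0$.

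*Condition (a).* We first record a sufficient condition. Suppose that
$$x_z'=c\,u_z+\varrho_z,\qquad \sum_zu_z\varrho_z=0,\qquad |u_z|\le\gamma/3,\qquad\|\varrho_z\|_\infty\le\gamma/3, \tag{B.1}$$
where $u$ and $\varrho$ are centered across judges and each half of $\varrho_z$ sums to zero. Then $x'$ defines a court that satisfies (2.2) and Assumption 2.5, with $S^d=2\gamma/3$ in each cell. It lies in $\mathcal M_C$ by Theorem 2. If $u=0$, the construction in A.2 applies without group 3 and has $\omega\equiv0$, so the court lies in $\mathcal M_A$.

Coordinate $k$ of $Gx_z$ equals $(1-c_k)x_{zk}$ minus $c_k$ times the sum of the other coordinates in its half. Both $x_{zk}$ and that sum are bounded in absolute value by $\operatorname{TV}(P_z,\bar P)$. Hence $\|Gx_z\|_\infty\le\gamma/4$. Taking $u=0$ and $\varrho_z=Gx_z$ gives $\operatorname{dist}(P,\mathcal M_A)\le\sigma$.

This proves the remaining bounds if $q\ge\kappa_0\sigma$, where $\kappa_0\le1/2$ is a small constant depending on $K$. Suppose then that $q<\kappa_0\sigma$, and put $b=M^{-1}(w-v)$. We have
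$$b^\top\Sigma b+\tau^2|b|^2=q^2,\qquad |b|\le\kappa_0 .$$
Define new centered treatment rates $u_z=(e-b)\cdot x_z$. Their standard deviation $\sigma'$ is at least $\sigma-q\ge\sigma/2$. Also
$$J^{-1}\sum_zu_zGx_z=G(w-\Sigma b)=G(v+\tau^2b)=\tau^2Gb .$$
Therefore $\varrho_z=Gx_z-(\tau/\sigma')^2u_zGb$ is orthogonal to $u$, and each of its halves sums to zero. Since $\tau/\sigma'\le4$ and $|x_z|\le\gamma/2$, the bounds in (B.1) hold when $\kappa_0$ is small. Finally,
$$x_z-x_z'=c\,(b\cdot x_z)+(\tau/\sigma')^2u_zGb$$
has root mean square at most $C(q+\tau^2|b|/\sigma')\le Cq$. This proves the bound for $\mathcal M_C$.

If $\sigma'^2\le2/J$, then $\operatorname{dist}(P,\mathcal M_A)\le\sigma\le8/(J\sigma)$. Otherwise let $\theta=2/(J\sigma'^2)$, and replace $c$ in (B.1) by $c_\theta=(1-\theta)c+\theta\mathbf 1/K$, keeping $u$ and $\varrho$. This moves the court by at most $2\theta\sigma'\le8/(J\sigma)$. Each coordinate of the new $w$ is at least $2/(JK)$. Since $\varepsilon\le1/J$ and $\gamma\le1/(2K)$, Theorem 2(ii) applies.

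*Condition (b).* Here $M\preceq CI$, so $|w-v|\le Cq$. Distances never exceed one. We may therefore assume that $q$, and for the second bound also $1/J$, is smaller than a constant depending on $(K,\eta)$. As $\sigma\ge\eta$, we then have $|c-w/\sigma^2|\le Cq$.

Replace the regression coefficient $w/\sigma^2$ by $c_\theta$, keeping the treatment rates and residuals. The fitted values move by at most $C(q+\theta)$, so Assumption 2.5 persists when this is at most $\eta$. With $\theta=0$, Theorem 2(i) gives the first bound. With $\theta=4K/(J\sigma^2)\le1$, each coordinate of the new $w$ is at least $4/J$, and Theorem 2(ii) gives the second. $\square$
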